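# Tight Bound on Exploitation by Memory in Learning in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how much one round of memory is worth to a learner in a zero-sum game. Player X reacts to the previous action of a memoryless player Y, and both follow the continuous-time replicator dynamics. Fujimoto, Ariu, and Abe found that X learns to exploit Y, and conjectured that this always leads to the Nash equilibrium. We determine how large the exploitation can be. If the payoffs lie in $[0,1]$ and the game has value $v\in(0,1)$, X's long-run average payoff is at most $(1+v)/2$, and this bound is tight. For every $\epsilon>0$, we construct a game with a unique, fully mixed equilibrium and value at most $\epsilon$, together with an open set of initial strategies. From this set, outside a set of times of density zero, X earns at least $1/2-\epsilon$ and Y's exploitability is at least $1-2\epsilon$. Thus, the conjecture fails by almost the whole payoff range.

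## 1 Introduction

In a zero-sum game, the replicator dynamics between memoryless players do not settle at an interior Nash equilibrium. They conserve the Kullback-Leibler (KL) divergence from it and keep recurring [1]. The payoffs are nevertheless simple, because each player earns the value of the game on average. Even an optimizer that plans against a replicator learner gains only a bounded total above the value [2]. Finer estimates of the surplus against no-regret learners are known [3], but its long-run average is zero. Lasting gains over the Stackelberg benchmark have been found in general-sum games [4].

Memory changes the dynamics. Equal memory lengths produce divergence from the equilibrium [5], whereas unequal lengths can produce local convergence [6]. The closest work to this study is that of Fujimoto, Ariu, and Abe [7], who analyzed a reactive player X and a memoryless player Y globally. They introduced a conditional-sum divergence and a family of monotone functions, which they interpreted as X's increasing exploitation of Y. They proved convergence in matching pennies, observed it in larger games, and left the general case as a conjecture. If the conjecture were true, the exploitation would be transient and memory would have no long-run value.

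This study determines the largest possible long-run value of that memory. First, we show that X collects on average at most one half of Y's exploitability (Thm. 1). Second, we show that, in a suitable game and from suitable initial strategies, Y approximately repeats a prescribed itinerary of mixed strategies forever (Thm. 2). Third, we use such an itinerary to prove that the factor one half is optimal (Thm. 3). In this example, X has no plan and only follows its own learning rule. The games are large, and the initial strategies form an open set near the boundary of the strategy space. We make no claim about uniform initial strategies.

## 2 Preliminary

### 2.1 Settings

We use the model of [7]. X chooses a row and Y chooses a column of a matrix $U$, which gives X's payoff and Y's loss. Y's strategy is a distribution $y$ over the columns. X's strategy is a matrix $X$, whose column $x_j$ is the distribution that X uses after Y has played $j$. We call $j$ the *context* of $x_j$. X's stationary payoff is
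$$u=(Xy)^{\rm T}Uy .$$

### 2.2 Nash Equilibrium and Exploitability

Let $(x^*,y^*)$ be a Nash equilibrium of the matrix game $U$, and let $v$ be its value. Y's *exploitability* is
$$G(y):=\max_i\,(Uy)_i-v .$$
It is what X would gain over the value if X knew $y$.

### 2.3 Learning Algorithm: Replicator Dynamics

Write $x_{i|j}\propto\exp Q_{i|j}$, and call $Q_{i|j}$ the *score* of row $i$ in context $j$. From interior initial strategies, the replicator dynamics of [7] read
$$\dot Q_j=y_j\,Uy,\qquad \frac{d}{dt}\log y_j=2u-g_j,\qquad g:=\nabla_y u=U^{\rm T}Xy+X^{\rm T}Uy. \tag{1}$$
Adding a constant to $U$ does not change the strategies' dynamics. Multiplying $U$ by a positive constant only rescales time.

## 3 Theory on Learning Dynamics

### 3.1 Upper Bound on Exploitation

The first result limits X's gain in every game (see Appendix A.1 for its full proof).

**Theorem 1 (At most half of the exploitability).** *For every zero-sum game, all interior initial strategies, and all $T>0$,*
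$$-\sum_j D_{\rm KL}(x^*\|x_j(0))\le\int_0^T(u-v)\,dt\le\frac12\int_0^T G(y)\,dt+\frac12D_{\rm KL}(y^*\|y(0)).$$
*The upper bound also holds if X follows an arbitrary measurable path of reactive strategies.*

*Proof Sketch.* We differentiate the two parts of the conditional-sum divergence of [7] separately, as in the standard regret argument. The factor $1/2$ appears because $u$ is quadratic in $y$. ∎

Let us interpret the bound. The second term of $g$ describes how X will react to an action of Y, so it acts as a threat. Equality requires two things at once. X must earn only about $G(y)/2$ above the value in the contexts that Y uses. In the contexts supporting $y^*$, X must threaten a best response to the current $y$. If $y$ stayed at one point, X would learn this best response in every context in use. Hence $y$ has to keep moving.

### 3.2 Prescribed Itineraries

The next result supplies this motion (see Appendix A.2 for its full proof).

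**Theorem 2 (Prescribed itinerary).** *Let $\xi^1,\dots,\xi^n$ be distributions on a finite set $J$ whose supports cover $J$, with $n\ge|J|$. Let $\pi_1,\dots,\pi_n>0$ sum to one, and let $0<\eta<1$. There are a zero-sum game, in which Y's actions are $J$ and three further actions, and a nonempty open set of interior initial strategies with the following property.*

*Time divides into infinitely many sweeps, and consecutive sweeps have length ratio within $1\pm\eta$. Each sweep consists of $n$ steps, in the orders $n,\dots,1$ and $1,\dots,n$ alternately. Step $s$ takes a fraction of its sweep within $(1\pm\eta)\pi_s$. During step $s$ we have $\|y-\xi^s\|_1\le\eta$, apart from a set of times whose total measure in $[0,T]$ is $O(\sqrt T)$.*

*Proof Sketch.* One extra context plays a matching pennies game against the other two extra actions. We arrange for X to learn slightly faster while it is winning, so the oscillation grows and serves as a clock. The phase of the clock selects a row that makes $u$ strictly convex in the actions in use, with its minimum near $\xi^s$. Finally, we verify that no context prefers a row intended for another. ∎

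Cycles of geometrically increasing length go back to Shapley [8], and their counterpart for the replicator dynamics was studied by Gaunersdorfer and Hofbauer [9]. The additional difficulty here is that all the contexts learn from one zero-sum matrix.

## 4 Application: Tightness of One Half

We now state the main result (see Appendix A.3 for its full proof).

**Theorem 3 (Permanent exploitation).** *For every $0<\epsilon\le1/100$, there is a zero-sum game with payoffs in $[0,1]$, value at most $\epsilon$, and a unique Nash equilibrium, which is fully mixed, with the following property. From a nonempty open set of interior initial strategies,*
$$u(t)\ge\frac12-\epsilon\qquad\text{and}\qquad G(y(t))\ge1-2\epsilon$$
*hold outside a set of times whose measure in $[0,T]$ is $O(\sqrt T)$.*

*Proof Sketch.* We rescale the game of Thm. 2 so that all its payoffs are close to $c\approx1/2$. We add many *exit* columns, which bring the value close to zero. Each exit has *guard* rows, one of which earns about $2c$ against the current $y$. When the exit's context plays that guard, Y's gradient points away from the exit.

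Before the itinerary moves on, it visits a *cue* for each exit. The cue makes that exit briefly attractive. Y tries it, and the exit's context thereby learns the next guard. The other contexts never adopt a guard, because one action of Y reveals too little about $y$. ∎

Together, Thms. 1 and 3 determine the value of memory (see Appendix A.4).

**Corollary 1 (Value of memory).** *Fix $v\in(0,1)$. Over all games with payoffs in $[0,1]$ and value $v$, and all interior initial strategies, the supremum of $\limsup_{T\to\infty}\frac1T\int_0^Tu\,dt$ is $(1+v)/2$. The same holds with $\liminf$, and for games with a unique, fully mixed equilibrium.*

**Increasing exploitation does not force convergence:** The equilibrium in Thm. 3 has full support, so the monotone functions of [7] are available. Nevertheless, Y is almost always nearly as exploitable as the payoff range permits. Moreover, the conditional-sum divergence grows linearly, because its X-part has derivative $u-v$.

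**Remark:** If Y dropped the second term of $g$, the calculation in Appendix A.1 would give $\int_0^T(u-v)\,dt\le D_{\rm KL}(y^*\|y(0))$. Thus, Y's permanent loss is caused by correctly accounting for X's reaction.

## 5 Conclusion

This study measured the exploitation of a memoryless replicator learner by a reactive one. In the long run, X gains at most half of the gap between the value and the largest payoff. X's own learning rule comes arbitrarily close to this bound, from open sets of initial strategies in games with a unique, fully mixed equilibrium. It remains open whether the same constant can be approached from uniform initial strategies, and how it depends on the numbers of actions.

# Appendix

## A Proofs

### A.1 Proof of Thm. 1

By Eq. (1),
$$\frac{d}{dt}D_{\rm KL}(y^*\|y)=(Xy)^{\rm T}Uy^*+(Xy^*)^{\rm T}Uy-2u\le G(y)-2(u-v),$$
$$\frac{d}{dt}\sum_jD_{\rm KL}(x^*\|x_j)=u-x^{*{\rm T}}Uy\le u-v .$$
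We integrate and use the nonnegativity of the divergences. The first line does not use X's learning rule. ∎

### A.2 Proof of Thm. 2

We prove a version that tolerates disturbances. A *disturbance* adds terms to the differential equations in (1), with $y$ renormalized. Let $|d(t)|$ be the largest absolute value of these terms. The disturbance is *$\Gamma$-admissible* if $\int_t^{2t}|d|\le\Gamma$ for all $t\ge t_0$. Its integral up to time $t$ is then $O(\log t)$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the game and on $\Gamma$, but not on $t$ or $t_0$. *Negligible* means $e^{-\Omega(\sqrt t)}$. Put $\bar\xi=\sum_s\pi_s\xi^s$.

**Proposition 1.** *In the setting of Thm. 2, there are a matrix $B$, with columns $J\cup\{0,+,-\}$ and entries in $[-\eta,\eta]$, and a constant $a>0$ with the following property. For every $\Gamma$ and all sufficiently large $t_0$, there is a "virtual past" $y(t)$, $0<t<t_0$, such that (a)–(c) hold for every solution on $[t_0,\infty)$ with a $\Gamma$-admissible disturbance, with $y(t_0)$ within a factor two of uniform, and with*
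$$\Big\|Q_j(t_0)-\int_0^{t_0}y_jBy\,dt\Big\|_\infty<1\quad\text{for all }j.$$

*(a) Time divides into sweeps and steps with the orders and length ratios of Thm. 2. A step starting at $t$ has length in $[at,t]$.*

*(b) Apart from measure $O(\sqrt t)$, this step consists of "settled" times, at which $\|y-\xi^s\|_1\le\eta$. If $\xi^s$ is the pure action $j$, $t'$ is settled, and $t''>t'$ lies in the first three quarters of the step, then*
$$1-y_j(t'')\le6\eta\exp\Big(6\int_{t'}^{t''}|d|\Big).$$

*(c) For all $t\ge t_0$ and all $j$, we have $\int_0^ty_j\ge at$. The conditional mean $\int_0^ty_jy\big/\int_0^ty_j$ is within $\eta$, in $\ell^1$, of $\sum_s\pi_s\xi^s_j\xi^s/\bar\xi_j$ for $j\in J$, and of $\bar\xi$ for $j\in\{0,+,-\}$.*

Thm. 2 is the case $d=0$, after a shift of time.

*Proof.* We ignore the size of the entries, since rescaling $B$ rescales time and preserves admissibility. By an arbitrarily small perturbation, we may assume that the $\xi^s$ have full support and span $\mathbb R^J$. Then $C=\sum_s\pi_s\xi^s\xi^{s{\rm T}}$ is positive definite, and $C\mathbf 1=\bar\xi$.

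We choose positive parameters
$$h,\ \alpha,\ \kappa,\ \delta,\ \beta,\ p,\ \mu,\ 1/t_0$$
in this order, each sufficiently small given the earlier ones. Only $t_0$ depends on $\Gamma$. The symbol $o_\alpha$ denotes a quantity that can be made arbitrarily small by the choice of $\alpha$ and the later parameters. We use $o_h$, $o_\kappa$, and so on in the same way.

**The matrix.** Put $P=y_0/p$, $w_\pm=y_\pm/\mu$, $M=w_++w_-$, $Z=w_+-w_-$, $\tilde P=P-1$, and $\tilde M=M-1$. Define
$$E=\frac1h\Big[\frac{1+\alpha+2\alpha^2}{2}\tilde P+(1+\alpha)\tilde M\Big]+\frac h4,\qquad W=\frac{\tilde M+\alpha\tilde P}{h},$$
$$F=\frac1h\Big[\frac{1+\alpha+2\alpha^2}{2}\tilde P^2+(1+2\alpha)\tilde P\tilde M+\tilde M^2\Big]-\alpha h\tilde P+h\tilde M .$$
The quadratic form in brackets is positive definite, uniformly for small $\alpha$. The function $R=F-PE-MW-\frac54\kappa M$ is affine. Let $\Pi_s=\pi_1+\dots+\pi_s$ and $b_s=\alpha h\sum_{s'<s}\Pi_{s'}$.

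An affine function of $y$ on the simplex is the payoff of a row. For $\sigma,\zeta\in\{+1,-1\}$, $1\le s\le n$, and $j\in J$, the rows are
$$\begin{aligned}
\mathsf A_{\sigma,s}&:\quad p^{-1}\big[E+\sigma(1+\delta s)Z-\delta b_s-2\beta\,\xi^{s{\rm T}}C^{-1}y_J\big],\\
\mathsf W_\zeta&:\quad \mu^{-1}\big[W+\kappa(w_\zeta-3/4)\big],\\
\mathsf R_j&:\quad R+\beta\,(C^{-1}y_J)_j .
\end{aligned}$$
We *assign* the $\mathsf A$ rows to context $0$, the row $\mathsf W_\zeta$ to context $\zeta$, and the row $\mathsf R_j$ to context $j$. In Steps 1–5, each context is restricted to its assigned rows. Step 6 removes this restriction.

If context $0$ plays $\mathsf A_{\sigma,s}$, then
$$\begin{aligned}u={}&F+\sigma(1+\delta s)PZ+\kappa(w_+^2+w_-^2-2M)-\delta b_sP\\&-(pP+\mu M)R+\beta\,(y_J-2P\xi^s)^{\rm T}C^{-1}y_J .\end{aligned}\tag{2}$$
Consider the face $w_{-\zeta}=0$, and put $\tau=\sigma\zeta$. Differentiation shows that $F+\tau PM$ is minimized at
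$$P_\tau=1-h\tau,\qquad M_\tau=1+\alpha h\tau .$$
At this point, $W=0$ and $E=h/4-(1-\alpha)\tau/2$.

The $\kappa$-term has gradient of size $2\kappa\alpha h$ there, while the Hessian has order $1/h$. Given $P$, the $\beta$-term is minimized on $\mathbf 1^{\rm T}y_J=1$ at $P\xi^s+(1-P)\bar\xi$, which is positive for small $h$. Hence (2) is strictly convex on the face, and its minimizer $y^\dagger$ is interior to the face, with
$$|P-P_\tau|,\ |M-M_\tau|\le\kappa h^2,\qquad y_J=P_\tau\xi^s+(1-P_\tau)\bar\xi+o_\kappa. \tag{3}$$
The *ideal point* for $(\sigma,\zeta,s)$ is the point of the face with $(P,M)=(P_\tau,M_\tau)$ and $y_J\propto P_\tau\xi^s+(1-P_\tau)\bar\xi$.

**The virtual past.** Put $S(t)=\int_0^tP$ and $q(t)=\int_0^tPZ$. The virtual past consists of infinitely many sweeps accumulating at $0$. Their labels $(\sigma,\zeta)$ cycle through $(+,-),(-,-),(-,+),(+,+)$, and the last label is $(+,+)$. In step $s$, which takes the fraction $\pi_s$, $y$ is the ideal point. The lengths, measured by $S$, obey the following rule:

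(L) A sweep with $\tau=+1$ is as long as the previous sweep. A sweep with $\tau=-1$ is $M_+/M_-$ times as long as the previous sweep.

Thus, $q=0$ at the end of each sweep with $\tau=-1$. At the end of a sweep with $\tau=+1$ and $S$-length $\theta$, a geometric sum gives
$$|q|=M_+\theta,\qquad S=\frac{M_+\theta}{\alpha h},\qquad\text{so}\quad |q|=\alpha hS. \tag{4}$$

**Step 1: An a priori bound.** Let $V_0$ be the KL divergence from $(p,\mu,1-p-\mu)$ to the masses of $\{0\}$, $\{+,-\}$, and $J$. Then
$$\dot V_0\le-(\tilde P\partial_P+\tilde M\partial_M)u+2|d|,$$
where the conditional distributions within the three groups are held fixed. For every mixture of $\mathsf A$ rows, $u-F$ is a quadratic polynomial in $(\tilde P,\tilde M)$ whose coefficients are bounded by an absolute constant. With $\nu^2=\tilde P^2+\tilde M^2$, we get
$$\dot V_0\le-c_1\nu^2/h+c_2h+2|d|$$
for absolute constants $c_1,c_2>0$. The function $V_0$ is bounded on $\{\nu\le1/2\}$, and $\dot V_0\le-1+2|d|$ elsewhere. Hence $V_0=O(1)$. Integration gives $\int_I\nu^2\le o_h|I|+O(1)$ for every interval $I\subset[t,2t]$. Therefore,
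$$\int_IP,\quad\int_IM,\quad\int_IPM\ =\ (1+o_h)|I|+O(1). \tag{5}$$

**Step 2: The order of the switches.** Up to a common term and an error $O(\log t)$, the score of $\mathsf A_{\sigma,s}$ in context $0$ is
$$\sigma(1+\delta s)q-\delta b_sS-2\beta\,\xi^{s{\rm T}}C^{-1}\int_0^tPy_J .$$
Thus, when $|q|\ge\sqrt t$, the rows with $\sigma\ne\operatorname{sign}q$ have negligible probability. For $\sigma=\operatorname{sign}q$, row $s+1$ leads row $s$ by $\delta\Lambda_s+O(\log t)$, where
$$\Lambda_s=|q|-\int_0^tP\,(\alpha h\Pi_s+o_\beta),\qquad 1\le s<n.$$
Also, $\ell=\log(w_+/w_-)$ satisfies
$$\mu\dot\ell=-2\bar\sigma P-2\kappa Z+O(|d|), \tag{6}$$
where $\bar\sigma$ is the mean of $\sigma(1+\delta s)$ in context $0$. When $|\ell|\ge\sqrt t$, we have $Z=M\operatorname{sign}\ell$ up to a negligible error.

We use induction on pairs of sweeps. Suppose that at time $t$ all the earlier sweeps obey (L) up to factors $1+o_\kappa$, and that
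$$\ell=O(1),\qquad |q|=(1+o_\kappa)\alpha hS,\qquad S=(1+o_h)t.$$
This holds at $t_0$. Let $\sigma=\operatorname{sign}q(t)$. All the rates below are understood up to the additive $O(1)$ of (5).

By (5) and (6), $-\sigma\ell$ grows at rate $(2+o_h)/\mu$. After time $O(\sqrt t)$, we therefore have $Z=-\sigma M$ up to a negligible error, and $\sigma q$ falls at rate $1+o_h$. The first zero of $q$ ends a sweep with $\tau=-1$.

At that time $|\ell|$ has order $t$, so the sign of $\ell$ persists while $q$ crosses $[-\sqrt t,\sqrt t]$. This crossing takes time $O(\sqrt t)$. Afterward, $|q|$ grows and $|\ell|$ falls at the same rates as before. The next zero of $\ell$ ends a sweep with $\tau=+1$. Both sweeps have length $(1+o_h)\alpha ht$.

Each $\Lambda_s$ is negative of order $t$ when $q=0$. It is positive of order $t$ at the other ends of the two sweeps, since there $|q|=(1+o_h)\alpha hS$, while $\Pi_s\le1-\pi_n$. The differences $\Lambda_s-\Lambda_{s+1}$ are positive of order $t$. Away from the ends of a sweep, $\Lambda_s$ moves at rate $\tau+o_h$. Hence it crosses $[-\sqrt t,\sqrt t]$ once per sweep, in time $O(\sqrt t)$.

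The first zeros of the $\Lambda_s$ divide each sweep into $n$ steps of length of order $t$, in the claimed order. Remove $O(\sqrt t)$ time at both ends of a step, and call the rest its *core*. On the core, up to negligible errors, context $0$ plays $\mathsf A_{\sigma,s}$ and $w_{-\zeta}=0$.

**Step 3: Settling.** On the core, strict convexity shows that $V=D_{\rm KL}(y^\dagger\|y)$ satisfies
$$\dot V\le-\Omega(1)\|y-y^\dagger\|_1^2+|d|\,\|y-y^\dagger\|_1+\text{negligible}. \tag{7}$$
Suppose that $V=O(\sqrt t)$ at the start of the core. Then $\int\|y-y^\dagger\|_1^2=O(\sqrt t)$, so $V$ exceeds any fixed positive threshold only on a set of measure $O(\sqrt t)$. Once $V\le1$, it stays below $2\Gamma+2$ on this core.

Between cores, the logarithms of $y_0$, $y_++y_-$, and the $y_j$ with $j\in J$ change by $O(\sqrt t)$. Thus, the supposition holds on the next core with a uniform constant. It also holds on the first core.

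Call a core time *settled* if $V\le\varepsilon_0$. We choose $\varepsilon_0\le\eta$ so small that, at settled times, (3) holds with $2\kappa h^2$ in place of $\kappa h^2$, and $\|y-\xi^s\|_1\le\eta$. In particular, $|W|\le4\kappa h$ at settled times.

If the unperturbed $\xi^s$ is the pure action $j$, then $1-y_j^\dagger\le\eta$. The inequality $\sum_i\big(\sqrt{y_i}-\sqrt{y_i^\dagger}\big)^2\le V$ gives $1-y_j\le2(V+\eta)$, and hence $\|y-y^\dagger\|_1\le6(V+\eta)$. Applying Gronwall's inequality to (7) proves the rest of (b).

**Step 4: Lengths.** Integrating (6) over the two sweeps shows that their $S$-lengths agree up to a factor $1+o_\kappa$. Furthermore, $\dot q=\zeta(M_\tau+o_\kappa)\dot S$ at settled times. Thus, the other half of (L) holds up to $1+o_\kappa$, and so does (4). This closes the induction.

Within a sweep, $S$ is constant up to a factor $1+o_\alpha$. Meanwhile, $|q|$ moves between $0$ and $\alpha hS$ at a constant speed, up to relative error $o_\alpha$. By the formula for $\Lambda_s$, step $s$ takes the fraction $\pi_s+o_\alpha$. This proves (a).

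**Step 5: Conditional means.** Any four consecutive sweeps carry the four labels, and their $S$-lengths agree up to $1+o_\alpha$. The latest four sweeps occupy an $o_\alpha$ share of $(0,t)$. The unsettled times occupy a share that vanishes as $t_0\to\infty$.

Consequently, averages over $(0,t)$ of products of two of $1,P,w_\pm,y_j$ agree, up to $o_\alpha$, with expectations at a random ideal point. Here $\zeta$, $s$, and $\tau$ are independent, $\zeta$ is uniform, $s$ has law $\pi$, and
$$\Pr(\tau)=\frac{1+h\tau}{2}\propto\frac1{P_\tau}.$$
This proves (c).

We now compare the rows in each context, weighting by the mass of that context.

- The mean of $Z$ is $o_\alpha$ in context $0$ and in the contexts of $J$. The mean of $\tau$ is $o_\alpha$ in context $0$. It is $h+o_\alpha$ in context $j\in J$, because $\mathbb E[y_j\mid\tau]=\bar\xi_j+o_\alpha$. Thus, the bracket of each $\mathsf A$ row has mean $h/4+o_\alpha$ in context $0$, and $-h/4+o_\alpha$ in the contexts of $J$. In the contexts $\pm$, its mean is at most $3$.
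- The mean of $w_\zeta$ is $1+o_\alpha$ in context $\zeta$, and at most $1/2+o_\alpha$ in the others. Since $|W|\le4\kappa h$ at settled times and $W=0$ in the virtual past, the bracket of $\mathsf W_\zeta$ has mean at least $\kappa/5$ in context $\zeta$, and at most $-\kappa/5$ elsewhere.
- The mean payoffs of the $\mathsf R$ rows are bounded independently of $p$ and $\mu$. The time average of $y_Jy_J^{\rm T}$ is $C+o_h$, so that of $y_j(C^{-1}y_J)_{j'}$ is $\mathbf 1_{j=j'}+o_h$. Hence $\mathsf R_j$ is strictly the best $\mathsf R$ row in context $j$.

Since $\mu\ll p\ll h$, every assigned row beats every unassigned row by a fixed positive margin in each context. The corresponding score differences are therefore $\Omega(t)$.

**Step 6: Removing the restriction.** At $t_0$, the unassigned rows have probability $e^{-\Omega(t_0)}$. Suppose that one of them first reaches $e^{-\sqrt t}$ at time $t_1$. Until $t_1$, the true solution solves the restricted system with a $(\Gamma+1)$-admissible disturbance. Extend that restricted solution beyond $t_1$ with zero disturbance. Step 5 then bounds the probability at $t_1$ by $e^{-\Omega(t_1)}$, a contradiction. The added disturbance is negligible, so it does not affect (b). ∎

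### A.3 Proof of Thm. 3

Fix
$$K=101,\quad N\ge\max\{K^2,10/\epsilon\},\quad c=\frac{1-\epsilon}2,\quad\gamma=\frac\epsilon{10},\quad\omega=\frac{\gamma}{1000NK}.$$
We then choose $\lambda\le\omega$, $\eta$, and $1/t_0$ sufficiently small, in this order. Constants in $O(\eta)$ depend only on the parameters preceding $\eta$.

**The itinerary.** Let $J$ consist of the three-element subsets of $[K]$, called *triples*, and the pairs $(k,L)\in[N]\times[K]$, called *cues*. The distribution *hold $L$* spreads mass $1-\epsilon$ uniformly over the triples containing $L$, and mass $\epsilon$ uniformly over all the cues.

For $L=1,\dots,K$ in turn, the itinerary lists the pure cues $(1,L),\dots,(N,L)$, then hold $L$, and then the same cues again. Each hold has weight $(1-\gamma)/K$, and each cue step has weight $\gamma/(2NK)$. The number of steps is $K(2N+1)\ge|J|$. In either direction of a sweep, the last cue of each $k$ before hold $L$ is $(k,L)$.

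Take $B$ from Proposition 1, and call its rows and columns *base* rows and columns.

**The game.** Add $N$ columns called *exits*. The base rows pay $c+B$ on the base columns and $0$ on the exits. For each $(k,L)$, add a *guard* row with the following payoffs.

| Column | Payoff of guard $(k,L)$ |
|---|---|
| exit $k$ | $3/4$ |
| other exits, and $0,+,-$ | $0$ |
| cue $(k,L')$ | $2c+(\mathbf 1_{L'=L}-1+\omega)/10$ |
| cue $(k',L')$ with $k'\ne k$ | $2c+\lambda$ |
| triple containing $L$ | $\chi$ |
| other triples | $0$ |

Choose $\chi$ so that the guard earns exactly $2c+2\omega$ against hold $L$. Then
$$0<\chi\le2c+\frac{2\omega+\epsilon/10}{1-\epsilon}\le1.$$
Against any other hold, the guard earns at most $\epsilon+2/(K-1)\le0.03$.

A triple occurs equally in three holds. A cue receives less than a tenth of its total weight from its own steps, and occurs equally in all the holds. Hence every guard earns at most $0.37$ against each target of the conditional means in Proposition 1(c).

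**Making the equilibrium unique and fully mixed.** Let $U^0$ be the $m_0\times n_0$ matrix defined so far. Against the uniform distribution on the exits, each row earns at most $3/(4N)$. Thus, some fully mixed $y^0$ satisfies $U^0y^0\le\epsilon/10$.

Add $m_0+1$ *padding columns*. On the $l$-th of them, row $i$ pays
$$0.8-\frac{1-\epsilon}{\epsilon}(U^0y^0)_i+\frac{\mathbf 1_{l=i}-\mathbf 1_{l=m_0+1}}{10}\ \in[0.6,0.9].$$
Let $y^*$ be $(1-\epsilon)y^0$ plus mass $\epsilon$ spread uniformly over these columns, and put $v=0.8\epsilon$. The extended rows minus $v\mathbf 1$ are orthogonal to $y^*$. They are linearly independent, as is seen by subtracting the last padding column from the other padding columns.

Complete them to a basis of $(y^*)^\perp$ with $n_0$ small vectors. Take one further vector, a small negative multiple of the sum of this basis. Adding $v\mathbf 1$ to these $n_0+1$ vectors gives *padding rows* with entries in $[0,\epsilon]$.

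For the resulting matrix $U$, the left and right kernels of $U-v\mathbf 1\mathbf 1^{\rm T}$ are each spanned by one positive vector. Hence the value is $v$, and the equilibrium is unique and fully mixed. All the entries of $U$ lie in $[0,1]$.

**An isolated spike.** We first study an idealized situation. Y uses only cue $(k,L)$ and exit $k$, the latter with probability $z$. The cue's context plays a row paying $c$ on the cue and $0$ on the exit. The exit's context uses only its *own* guards $(k,\cdot)$, and gives probability $x$ to guard $(k,L)$. Its payoff against the cue is
$$f=2c+(x-1+\omega)/10\in[0.89,1].$$
In the time variable $dr=z(1-z)\,dt$, Eq. (1) becomes
$$\frac{d}{dr}\log\frac{x}{1-x}=\frac1{10},\qquad \frac{dz}{dr}=(2c-f)(1-z)-\Big(\frac32-f\Big)z. \tag{8}$$
Note that $dz/dr=\frac{d}{dt}\log\frac z{1-z}$.

Start (8) from $z=0$ and $x\le1/2$. Then $z\le1/6$, and $z>0$ for $r>0$ as long as $x\le1-\omega$. Once $x\ge1-\omega/2$, a positive $z$ falls at rate at least $\omega/24$. Thus, $z$ returns to zero at some $r_1$, with $dz/dr<0$ there.

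By comparison with the solution starting at $x=1/2$, the values $x(r_1)$ lie in a compact subset of $(1-\omega,1)$. Choose $[x^-,x^+]\subset(1-\omega,1)$ containing this subset in its interior, and put
$$\underline x=\frac1K\Big(\frac{1-x^+}{4}\Big)^{2K+1}.$$
The solutions with $x(0)\in[\underline x,1/2]$ form a compact family. Let $r_{\max}$ bound $r_1+1$ over this family.

Call any row other than the exit's own guards *foreign*. During the spike, a foreign row earns at most $(1-z)(2c+\lambda)$. Dividing the second equation of (8) by $1-z$ and integrating gives
$$\int_0^{r_1}(2c-f)\,dr=\int_0^{r_1}\Big(\frac32-f\Big)\frac z{1-z}\,dr .$$
Therefore, the log-probability of an infinitesimally rare foreign row changes by at most
$$\int_0^{r_1}\Big(2c+\lambda-f-\frac34\,\frac z{1-z}\Big)dr=\lambda r_1-\int_0^{r_1}\Big(f-\frac34\Big)\frac z{1-z}\,dr. \tag{9}$$
We choose $\lambda$ so that (9) is uniformly negative over the compact family, and so that $\lambda\le(x^--1+\omega)/10$.

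**Initial strategies.** Let $\hat y$ be $y$ conditioned on the base columns. We start at time $t_0$ with $\hat y(t_0)$ as in Proposition 1. In each base context $j$, all the scores are within distance less than $1$ of $\int_0^{t_0}\hat y_jU\hat y\,dt$, computed from the virtual past.

We will maintain the following conditions at the start $t$ of every step.

(i) Each exit and each padding column has log-probability at most $-t^{2/3}$.

(ii) In each exit's context, the foreign rows have total probability at most $\eta$. Conditional on the own guards, the last cued guard has probability in $[x^-,x^+]$, and each guard has probability at least $\underline x$.

(iii) Each padding context gives probability at least $1-\eta$ to the base rows.

At $t_0$, we regard guard $(k,K)$ as last cued. We impose (ii) and (iii) with fixed margins, giving every own guard conditional probability more than $(1-x^+)/K$. We take the log-probabilities in (i) from $(-2t_0^{2/3},-t_0^{2/3})$. These requirements contain a nonempty open set of interior strategies.

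**Reduction to Proposition 1.** Let $\phi$ be Y's total mass outside the base columns. Let $\psi$ be the largest total probability that a base context gives to non-base rows. Then $\hat y$ and the base scores solve the dynamics of $B$ with a disturbance satisfying
$$|d|\le C_0(\phi+\psi),$$
where $C_0$ is an absolute constant. Fix $\Gamma>C_0(3+1/a)(2r_{\max}+1)+1$.

Let $t_1\le\infty$ be maximal such that $C_0(\phi+\psi)\mathbf 1_{[t_0,t_1]}$ is $\Gamma$-admissible. Extend the base solution beyond $t_1$ with zero disturbance, and apply Proposition 1. The estimates below concern times up to $t_1$.

In a base context, each non-base row has conditional mean payoff at most $0.37+\eta$, while each base row has at least $c-\eta$. By (c), the score differences are $\Omega(t)$. Hence $\psi$ is negligible.

Call a settled time *quiet* if $\phi\le\eta$. By (b) and admissibility, the non-quiet times of a step have measure $O(\sqrt t)$. At a quiet time in step $s$, we have $u=c+O(\eta)$, and
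$$\frac{d}{dt}\log y_{{\rm exit}\,k}=2c-x_{{\rm exit}\,k}^{\rm T}U\xi^s+O(\eta)\ \ge-3\omega. \tag{10}$$
At all times, the log-probabilities of the columns change at bounded rates.

**Columns that stay dormant.** Say that exit $k$ *spikes* in a step if the step is a cue $(k,L)$ and guard $(k,L)$ is not its last cued guard. At most one exit spikes in a step. For any other exit satisfying (ii), the rate (10) is at most $-\lambda+O(\eta)$:

- In a hold, the conditional mean payoff of its guards is at least $(1-\omega)(2c+2\omega)\ge2c+\omega$.
- At a cue of another exit, all its guards earn $2c+\lambda$.
- At a repeated own cue, their conditional mean payoff is at least $2c+(x^--1+\omega)/10\ge2c+\lambda$.

For a padding column satisfying (iii), the quiet rate is at most $2c-(0.6+c)+O(\eta)<-0.05$.

As long as one of these columns has log-probability below $-t^{2/3}/2$, its context moves negligibly. Thus, its log-probability rises by at most $O(\sqrt t)$ during the step, and is $-\Omega(t)$ at the end. This preserves (i). The sum of all these negligible movements tends to zero as $t_0\to\infty$, so the margins in (ii) and (iii) absorb it.

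**The exit that spikes.** Let $z$ be the probability of this exit, and let $T_{\rm sw}$ be the length of the current sweep. Choose a settled time $t'$ within $O(\sqrt t)$ of the start of the step. By (i), $z$ is negligible until $t'$.

Less than $T_{\rm sw}$ has elapsed since this exit's previous spike, or since $t_0$ if there was none. During a spike, $z$ reaches a fixed positive level, as shown below. Therefore, (10) gives
$$\log z(t')\ge-4\omega T_{\rm sw}.$$
The newly cued guard has conditional probability $x\in[\underline x,\omega]$.

Start the variable $r$ at $t'$, and consider the first three quarters of the step. While $r\le r_{\max}$ and $z\le1/2$, we have $\int z\,dt\le2r_{\max}$. Thus, (b) keeps $\hat y$ within $O(\eta)$ of the cue. The foreign rows have total probability at most $\eta e^{2r_{\max}}$, and the other non-base columns are negligible. Hence both equations in (8) hold with errors $O(\eta)$.

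By Gronwall's inequality in $r$, the true solution is within $O(\eta)$ of the isolated spike, continued past $r_1$. The latter crosses zero transversally, whereas the true $z$ is positive. Thus, $z<1/2$ and $r\le r_1+O(\eta)$ throughout.

We next check that the spike is completed in time. On a fixed initial interval of $r$, we have $dz/dr\ge1/20$. Passing this interval therefore takes real time at most $80\omega T_{\rm sw}+O(1)$, which is less than a quarter of the step.

From there until a small fixed neighborhood of $r_1$, $z$ is bounded below, so this part takes time $O(1)$. In that neighborhood, $dz/dr$ is below a negative constant, so $z$ decays exponentially in real time. At the three-quarter mark, we thus have
$$\log z=-\Omega(t),\qquad r=r_1+O(\eta).$$
Consequently, $x$ lies inside $[x^-,x^+]$ with a fixed margin. By (9), the total foreign probability has decreased by a fixed factor.

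The conditional probability of each other own guard has been multiplied by at least $(1-x^+)/2$. Every guard is cued at least once in any $2K$ consecutive spikes of its exit, so the bound $\underline x$ is preserved. Thus, (ii) is restored with margins. The last quarter of the step is covered by the case of a repeated cue.

**Closing the argument.** We have shown that $\int(\phi+\psi)\,dt\le2r_{\max}+1$ on each step. At most $3+1/a$ steps meet any interval $[t,2t]$. Hence the disturbance bound is in fact $(\Gamma-1)$-admissible up to $t_1$. By continuity, $t_1=\infty$.

At every quiet time, $u=c+O(\eta)\ge1/2-\epsilon$. Some guard earns at least $2c-O(\eta)$ at such a time, so
$$G(y)\ge1-\epsilon-O(\eta)-0.8\epsilon\ge1-2\epsilon.$$
The starting times of the steps grow geometrically, so the non-quiet times up to $T$ have measure $O(\sqrt T)$. Shifting $t_0$ to $0$ completes the proof. ∎

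### A.4 Proof of Cor. 1

Since $G\le1-v$, Thm. 1 gives the upper bound $(1+v)/2$.

For the lower bound, take the game of Thm. 3 with $\epsilon<v$, and let $v_0\le\epsilon$ be its value. Replace each payoff $u_{ij}$ by
$$1-\frac{1-v}{1-v_0}(1-u_{ij}).$$
The new game has payoffs in $[0,1]$, value $v$, the same equilibrium, and the same trajectories up to a rescaling of time. The lower limit of X's average payoff is at least
$$1-\frac{(1-v)(1/2+\epsilon)}{1-\epsilon},$$
which tends to $(1+v)/2$ as $\epsilon\to0$. ∎
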